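# Non-negative least squares in high dimensions: short proofs of the prediction and sparse recovery bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slawski and Hein showed that, for suitable designs, least squares under non-negativity constraints predicts and estimates at the rates of the lasso without any penalty. We give short, self-contained proofs of their slow rate bound, their fast rate and $\ell_q$-bounds, and their $\ell_\infty$-bound in terms of the separating hyperplane constant. Each proof combines the first-order optimality condition with one linear inequality obtained from a separating hyperplane. In each case, the assumptions are no stronger than the original ones and the conclusion is sharper.

## 1 Introduction

We observe
$$y=X\beta^*+\varepsilon, \tag{1.1}$$
with a fixed design $X\in\mathbb R^{n\times p}$, unknown coefficients $\beta^*\succeq0$ and noise $\varepsilon$. The dimension $p$ may be much larger than $n$. A non-negative least squares (NNLS) estimator is any
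$$\widehat\beta\in\operatorname*{argmin}_{\beta\succeq0}\ \frac1n\|y-X\beta\|_2^2. \tag{1.2}$$

The central result of Slawski and Hein [7, Theorem 2] is that $\widehat\beta$ attains the lasso rates for prediction and for estimation in $\ell_q$, $1\le q\le2$. It requires a restricted eigenvalue condition, and it requires that a hyperplane separate the columns of $X$ from the origin with a positive margin. Two companion results give a slow rate bound without sparsity [7, Theorem 1] and an $\ell_\infty$-bound [7, Theorem 3]. Meinshausen [6] independently obtained $\ell_1$- and prediction bounds when the non-zero coefficients are large enough, and Koike and Tanoue [4] extended the theory to convex losses.

All three papers use the margin as a lower bound on a quadratic form, which they expand into blocks before estimating the cross term. Here we apply the separating functional directly to the vector of absolute errors. The resulting inequality is linear, and little remains to be done once it is available. Kueng and Jung [5, Lemma 6] make a related use of this functional, together with a null space property, to obtain bounds in terms of $\|\varepsilon\|_2$.

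*Outline and contributions.* Theorems 1, 2 and 3, stated in Sections 2, 3 and 4, imply the theorems of [7] with the same numbers, including their constants and probabilities. Each is followed by a comparison with the earlier statement and proof. Section 4 also explains why the further error bound in [7, Theorem 4] is left out: it fails as stated. The appendix contains all proofs, which rely on no result from the works cited.

*Notation.* Subscripts by index sets select coordinates or columns, and $X_j$ is the $j$-th column of $X$. The order $\succeq$, the absolute value $|\delta|$ and the negative part $\delta^-=\max\{-\delta,0\}$ are taken componentwise. Standard basis vectors are written $e_j$. On $\mathbb R^n$ we use $\langle u,v\rangle=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle$. We put $\Sigma=X^\top X/n$.

*Normalization.* As in [7], $\|X_j\|_n=1$ for all $j$. Consequently $\|Xv\|_n\le\|v\|_1$ for all $v\in\mathbb R^p$.

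*Noise.* The entries of $\varepsilon$ are independent and satisfy $\mathbf E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all real $t$. We fix $M\ge0$ and set
$$\lambda=(1+M)\,\sigma\sqrt{\frac{2\log p}{n}}.$$
Each theorem below holds simultaneously for all minimizers in (1.2).

## 2 Prediction error: a slow rate bound

### 2.1 Two elementary inequalities

The following is Condition 1 of [7], with the vector $w$ rescaled by $\sqrt n$.

**Condition 1** (self-regularizing property). *There are $\tau>0$ and $w\in\mathbb R^n$ with $\|w\|_n\le1$ such that $\langle w,X_j\rangle\ge\tau$ for all $j$.*

By the normalization, $\tau\le1$.

**Lemma 1.** *(a) For every $\beta\succeq0$, the vector $\delta=\widehat\beta-\beta$ satisfies*
$$\|X\delta\|_n^2\le\langle y-X\beta,\,X\delta\rangle. \tag{2.1}$$
*(b) Under Condition 1, every $\delta\in\mathbb R^p$ satisfies*
$$\tau\|\delta\|_1\le\|X\delta\|_n+2\|\delta^-\|_1. \tag{2.2}$$

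Part (a) is the usual property of a projection onto a convex set, and a standard source of sharp oracle inequalities (see, e.g., Bellec [1]). Part (b) is useful because $\widehat\beta\succeq0$ forces $(\widehat\beta-\beta)^-\preceq\beta$. The negative part of the error is thus bounded by $\beta$, which gives the slow rate. It also vanishes off the support of $\beta$, which gives the fast rate.

### 2.2 The bound

The linear model need not be correct here.

**Theorem 1.** *Let $y=f+\varepsilon$ for a fixed $f\in\mathbb R^n$, and write $\mathcal E(\beta)=\|X\beta-f\|_n^2$. Under Condition 1, with probability at least $1-2p^{-M^2}$,*
$$\mathcal E(\widehat\beta)\le\mathcal E(\beta)+\frac{4\lambda\|\beta\|_1}{\tau}+\frac{\lambda^2}{\tau^2}\qquad\text{for all }\beta\succeq0.$$

**Comparison with the earlier bound.** Let $\beta^*$ minimize $\mathcal E$ over the non-negative orthant, and put $\mathcal E^*=\mathcal E(\beta^*)$. The bound of [7, Theorem 1] is
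$$\mathcal E(\widehat\beta)\le\mathcal E^*+\frac{\bigl(6\|\beta^*\|_1+8\sqrt{\mathcal E^*}\bigr)\lambda}{\tau^2}+\frac{8\lambda^2}{\tau^2}.$$
It follows by taking $\beta=\beta^*$, since $\tau\le1$. The original proof first bounds the positive part of the error, using a quadratic inequality and a case distinction, and then substitutes back. That stage is not needed here, and the term $\sqrt{\mathcal E^*}$ disappears with it.

## 3 Fast rate for prediction and $\ell_q$-error for estimation, $1\le q\le2$

We return to (1.1) and add the condition of Bickel, Ritov and Tsybakov [2], in the form used in [7].

**Condition 2** ($(\alpha,s)$-restricted eigenvalue condition). *There is $\phi>0$ such that $\|X\delta\|_n^2\ge\phi\|\delta_J\|_2^2$ whenever $1\le|J|\le s$ and $\|\delta_{J^c}\|_1\le\alpha\|\delta_J\|_1$.*

Taking $\delta=e_1$ and $J=\{1\}$ shows that $\phi\le1$.

**Theorem 2.** *In model (1.1), let $\beta^*\succeq0$ have $s\ge1$ non-zero entries. Assume Condition 1, and Condition 2 with $\alpha=3/\tau$. With probability at least $1-2p^{-M^2}$,*
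$$\|X\widehat\beta-X\beta^*\|_n^2\le\frac{9s\lambda^2}{\tau^2\phi}
\qquad\text{and}\qquad
\|\widehat\beta-\beta^*\|_q^q\le\Bigl(1+\frac3\tau\Bigr)\,s\,\Bigl(\frac{3\lambda}{\tau\phi}\Bigr)^q\quad\text{for all }q\in[1,2].$$

**Comparison with the earlier bounds.** Theorem 2 of [7] assumes Condition 2 with $\alpha=3/\tau^2$, which implies our assumption with the same $\phi$. With $\kappa=1+3/\tau^2$, its two bounds are
$$\frac{4\kappa^2s\lambda^2}{\phi}\qquad\text{and}\qquad2^{3q-2}\kappa^{2q}\,s\,\Bigl(\frac\lambda\phi\Bigr)^q.$$
Both follow from ours, because $9/\tau^2\le\kappa^2$ and $(1+3/\tau)(3/\tau)^q\le\kappa^{q+1}\le\kappa^{2q}$. In the prediction and $\ell_1$-bounds, the dependence on the margin improves from $\tau^{-4}$ to $\tau^{-2}$.

**Comparison with the earlier proofs.** The proof in [7] shows that the error is either small or lies in a cone, and it refers to [2] for $q>1$. The closest later argument is that of Koike and Tanoue [4, Theorems 3.1 and 3.2], whose setting is more general. They distinguish whether the error lies in the cone and derive the bounds in each case. For $q>1$ they repeat this with an enlarged index set, a lemma on sorted coordinates and a restricted eigenvalue condition of order $2s$.

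We keep their dichotomy, but use it once, to prove a single inequality. As is customary in compressed sensing [3], we work on the $s$ largest coordinates of the error. Prediction and all values of $q$ then follow from that one inequality.

## 4 The $\ell_\infty$-error and recovery of the support

### 4.1 Quantities entering the bound

Fix $S\subset\{1,\dots,p\}$ with $1\le|S|<p$. Let $\phi_{\min}(S)$ be the smallest eigenvalue of $\Sigma_{SS}$, and let $\beta_{\min}(S)=\min_{j\in S}\beta_j^*$. The *separating hyperplane constant* $\tau(S)$ of [7] is the largest number for which there is a $w$ with
$$\|w\|_n\le1,\qquad\langle w,X_j\rangle=0\ \ (j\in S),\qquad\langle w,X_j\rangle\ge\tau(S)\ \ (j\notin S). \tag{4.1}$$
Both $\tau(S)$ and $\phi_{\min}(S)$ are at most $1$. We assume that they are positive, as is needed for the bounds of [7] to be finite. Conditions 1 and 2 are not used in this section.

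### 4.2 The bound

We allow $\beta^*$ to be only approximately supported on $S$.

**Theorem 3.** *In model (1.1) with $\beta^*\succeq0$, put $\lambda'=\lambda+\|\beta^*_{S^c}\|_1$ and $\mu=\sqrt{\phi_{\min}(S)}$. If $\beta_{\min}(S)\ge\lambda'/\mu$, then with probability at least $1-2p^{-M^2}$,*
$$\|\widehat\beta_{S^c}\|_1\le\frac{\lambda'}{\tau^2(S)}
\qquad\text{and}\qquad
\|\widehat\beta_S-\beta^*_S\|_\infty\le\Bigl(1+\frac2{\tau^2(S)}\Bigr)\frac{\lambda'}{\mu}. \tag{4.2}$$

If $\beta_{\min}(S)$ exceeds the sum of these two bounds, then on the same event thresholding recovers $S$, namely $S=\{j:\widehat\beta_j>\lambda'/\tau^2(S)\}$.

**Comparison with the earlier bound.** Let $K(S)$ be the $\ell_\infty$ operator norm of $\Sigma_{SS}^{-1}$, and set
$$b=\frac{2\lambda'}{\tau^2(S)},\qquad\widetilde b=\bigl(b+\|\beta^*_{S^c}\|_1\bigr)K(S)+\frac\lambda\mu.$$
Theorem 3 of [7], and its approximately sparse version in Appendix F there, assume $\beta_{\min}(S)>\widetilde b$. They bound the two errors in (4.2) by $b$ and $\widetilde b$, with probability at least $1-4p^{-M^2}$.

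An operator norm dominates the spectral radius, so $K(S)\ge\mu^{-2}\ge\mu^{-1}$. Hence $\widetilde b\ge(b+\lambda')/\mu$, which is the second bound in (4.2). Our hypothesis is therefore weaker and our conclusions are stronger. In particular, the factor $K(S)$, which can be of order $\sqrt{|S|}/\mu^2$, is replaced by $1/\mu$.

**Discussion.** The original proof splits NNLS into two auxiliary problems, solves them in turn, and checks that the solutions combine into a minimizer. We apply (2.1) once, with $\beta$ equal to the least squares fit on $S$. The idea of comparing NNLS with this oracle is taken from Meinshausen [6], who uses it for an $\ell_1$-bound under a compatibility condition. Combined with (4.1), it makes the auxiliary problems unnecessary.

**Remark.** Theorem 4 of [7] asserts, under further assumptions, that
$$\|\widehat\beta-\beta^*\|_\infty\le\lambda/\sqrt{\phi_{\min}(F)},\qquad F=\{j:\widehat\beta_j>0\}. \tag{4.3}$$
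Its proof applies a tail bound for fixed vectors to vectors that depend on $\varepsilon$ through $F$. Appendix F below shows that (4.3) can fail. We do not address the uniqueness assertion of that theorem.

## Appendix A: The tail bound

Let $v_1,\dots,v_p\in\mathbb R^n$ be fixed, with $\|v_j\|_n\le1$. By independence, $\mathbf E\exp(t\langle v_j,\varepsilon\rangle)\le\exp(\sigma^2t^2/(2n))$. The Chernoff bound and a union bound give
$$\mathbf P\Bigl(\max_j|\langle v_j,\varepsilon\rangle|>\lambda\Bigr)\le2p\,e^{-n\lambda^2/(2\sigma^2)}\le2p^{-M^2}. \tag{A.1}$$
For Theorems 1 and 2 we take $v_j=X_j$ and work on the complementary event. On that event,
$$\langle\varepsilon,X\delta\rangle\le\lambda\|\delta\|_1\qquad\text{for all }\delta\in\mathbb R^p. \tag{A.2}$$

## Appendix B: Proof of Lemma 1

(a) The point $\widehat\beta-t\delta$ is feasible for $t\in[0,1]$, so the derivative of the objective along this segment is non-negative at $t=0$. This says that $\langle y-X\widehat\beta,X\delta\rangle\ge0$, which is (2.1).

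(b) Since $|\delta|=\delta+2\delta^-$,
$$\tau\|\delta\|_1\le\langle w,X|\delta|\rangle=\langle w,X\delta\rangle+2\langle w,X\delta^-\rangle\le\|X\delta\|_n+2\|\delta^-\|_1.\qquad\square$$

## Appendix C: Proof of Theorem 1

Let $\delta=\widehat\beta-\beta$ and $r=\|X\delta\|_n$. Expanding the square and applying (2.1),
$$\mathcal E(\widehat\beta)-\mathcal E(\beta)=r^2-2\langle y-X\beta,X\delta\rangle+2\langle\varepsilon,X\delta\rangle\le2\langle\varepsilon,X\delta\rangle-r^2.$$
By (A.2), (2.2) and $\delta^-\preceq\beta$, the right side is at most
$$\frac{2\lambda}{\tau}\bigl(r+2\|\beta\|_1\bigr)-r^2\le\frac{4\lambda\|\beta\|_1}{\tau}+\frac{\lambda^2}{\tau^2}.\qquad\square$$

## Appendix D: Proof of Theorem 2

Let $\delta=\widehat\beta-\beta^*$ and $r=\|X\delta\|_n$, and let $J$ index the $s$ largest entries of $|\delta|$. At most $s$ entries of $\delta$ are negative, so (2.2) gives
$$\tau\|\delta\|_1\le r+2\|\delta_J\|_1. \tag{D.1}$$

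It follows that $\|\delta_J\|_2\le r/\sqrt\phi$. Indeed, if $\|\delta_{J^c}\|_1\le(3/\tau)\|\delta_J\|_1$, this is Condition 2. Otherwise the left side of (D.1) exceeds $3\|\delta_J\|_1$, so that $\|\delta_J\|_2\le\|\delta_J\|_1\le r\le r/\sqrt\phi$.

Put $t=r/\sqrt{s\phi}$. Then $r\le st$, and Cauchy–Schwarz and (D.1) give, in turn,
$$\|\delta_J\|_2\le\sqrt s\,t,\qquad\|\delta_J\|_1\le st,\qquad\|\delta\|_1\le3st/\tau.$$
By (2.1) and (A.2),
$$s\phi\,t^2=r^2\le\lambda\|\delta\|_1\le3\lambda st/\tau,\qquad\text{so}\qquad t\le\frac{3\lambda}{\tau\phi}.$$
This proves the bound on $r^2$. Finally, $|\delta_j|\le\|\delta_J\|_1/s\le t$ for $j\notin J$. With Hölder's inequality on $J$, we obtain
$$\|\delta\|_q^q\le s^{1-q/2}\|\delta_J\|_2^q+t^{q-1}\|\delta_{J^c}\|_1\le(1+3/\tau)\,s\,t^q.\qquad\square$$

## Appendix E: Proof of Theorem 3

**Step 1: The oracle is feasible.** Let $\beta^\circ$ be the unconstrained least squares estimator on $S$, extended by zero. Let $\Pi^\perp$ be the projection onto the orthogonal complement of the columns of $X_S$. With $\varepsilon'=\varepsilon+X_{S^c}\beta^*_{S^c}$,
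$$\beta^\circ_S-\beta^*_S=\Sigma_{SS}^{-1}X_S^\top\varepsilon'/n,\qquad y-X\beta^\circ=\Pi^\perp\varepsilon'.$$
The vectors $v_j=\mu X_S\Sigma_{SS}^{-1}e_j$ for $j\in S$ and $v_j=\Pi^\perp X_j$ for $j\notin S$ satisfy $\|v_j\|_n\le1$. By (A.1), with the stated probability, $|\langle v_j,\varepsilon'\rangle|\le\lambda'$ for all $j$. Thus
$$\|\beta^\circ_S-\beta^*_S\|_\infty\le\lambda'/\mu,\qquad\langle X_j,y-X\beta^\circ\rangle\le\lambda'\quad(j\notin S). \tag{E.1}$$
The assumption on $\beta_{\min}(S)$ now gives $\beta^\circ\succeq0$.

**Step 2: NNLS is close to the oracle.** Let $\delta=\widehat\beta-\beta^\circ$, $r=\|X\delta\|_n$ and $L=\|\widehat\beta_{S^c}\|_1$. Note that $\delta_{S^c}=\widehat\beta_{S^c}\succeq0$. Both $y-X\beta^\circ$ and the vector $w$ in (4.1) are orthogonal to the columns of $X_S$. Hence (2.1), (E.1) and (4.1) yield
$$r^2\le\langle y-X\beta^\circ,X\delta\rangle\le\lambda'L,\qquad\tau(S)L\le\langle w,X\delta\rangle\le r.$$
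Therefore $r\le\lambda'/\tau(S)$ and $L\le\lambda'/\tau^2(S)$. Moreover,
$$\mu\|\delta_S\|_\infty\le\mu\|\delta_S\|_2\le\|X_S\delta_S\|_n\le r+L\le2\lambda'/\tau^2(S).$$
Together with the first bound in (E.1), this proves (4.2). $\square$

## Appendix F: A design for which (4.3) fails

This example is not used in the proofs above. Theorem 4 of [7] claims (4.3) with probability at least $1-6p^{-M^2}$, conditionally on $\widehat\beta$ being unique with $|F|\le\min\{n-1,p\}$. Here $S$ is the support of $\beta^*$. The assumptions are that any $\min\{n,p\}$ columns are linearly independent, that $\beta_{\min}(S)>\widetilde b$, and that
$$\frac{32(1+M)^2\sigma^2}{\mathbf E\,\varepsilon_1^2}\,\frac{\log p}{\tau^2(S)\,n}\le1-\frac{|S|}n. \tag{F.1}$$
Our example has $p<n$, which both the statement and its proof allow. Its Gram matrix is borrowed from [7, Appendix J], where it serves another purpose.

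**The design.** Take standard Gaussian noise, $\sigma=M=1$, $p=m+1$ and $n=m^2$, and let $m\to\infty$. Index coordinates from $0$, put $u=m^{-1/2}\sum_{j=1}^me_j$, and set
$$X_0=\sqrt{n/2}\,(e_0-u),\qquad X_j=\sqrt n\,e_j\ \ (1\le j\le m),\qquad S=\{0\},\qquad\beta_0^*>\widetilde b.$$
The eigenvalues of $\Sigma$ are $1$ and $1\pm1/\sqrt2$. So the columns are independent, the conditioning event always holds, and $\phi_{\min}(F)>1/4$ for every non-empty $F$. Taking $w=\sqrt{n/2}\,(e_0+u)$ in (4.1) gives $\tau^2(S)\ge1/(2m)$, so (F.1) holds for large $m$. Thus (4.3) would imply, with probability tending to one,
$$|\widehat\beta_0-\beta_0^*|\le4\sqrt{2\log(m+1)/n}. \tag{F.2}$$

**The actual error.** Write $\widehat\beta_0-\beta_0^*=t\sqrt{2m/n}$ and $R=y-X\widehat\beta$. Then
$$R_0=\varepsilon_0-t\sqrt m,\qquad R_j=\varepsilon_j+t-\sqrt n\,\widehat\beta_j\quad(1\le j\le m).$$
Increasing a coefficient preserves feasibility, so $X_j^\top R\le0$ for all $j$. For $j\ge1$ this gives $R_j\le\min\{0,\varepsilon_j+t\}\le|t|-\varepsilon_j^-$. For $j=0$ it gives $R_0\le u^\top R$. Combining these,
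$$2|t|\ge\frac{\varepsilon_0}{\sqrt m}+\frac1m\sum_{j=1}^m\varepsilon_j^-.$$
The right side converges in probability to $1/\sqrt{2\pi}>1/3$. Hence $|\widehat\beta_0-\beta_0^*|\ge\frac16\sqrt{2m/n}$ with probability tending to one, which contradicts (F.2).

## References

Theorem, lemma and appendix numbers refer to the arXiv versions.

[1] P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics*, 46:745–780, 2018.

[2] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732, 2009.

[3] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] Y. Koike and Y. Tanoue. Oracle inequalities for sign constrained generalized linear models. arXiv:1711.03342, 2017.

[5] R. Kueng and P. Jung. Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements. *IEEE Transactions on Information Theory*, 64:689–703, 2018. arXiv:1603.07997.

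[6] N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics*, 7:1607–1631, 2013. arXiv:1202.0889.

[7] M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 7:3004–3056, 2013. arXiv:1205.0953.
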